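\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ol}{\overline}

\begin{document}

\title{\bf Null Controllability for Wave Equations with Analytic Memory
when Rays Escape the Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Moving Geometric Control Condition for waves with memory asks the
control to visit every point and to meet every ray of geometric optics.
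We show that the memory can make the second requirement unnecessary. We
consider the Dirichlet problem in a smooth bounded domain without
tangencies of infinite order. The kernel is analytic, independent of the
space variable, and nondegenerate at the final time, as every analytic
convolution kernel is. If its rank is at least three, memory-type null
controllability holds from any open space-time set that visits every
point of the closed domain, with $L^2$ controls and compatible data in
$H^6\times H^5$. More generally, for arbitrary open control sets, and for
memory of order zero or two, we give sufficient conditions on the
geometry, the rank and the regularity. They are necessary for the closure
of the control set, one of them under an additional nonvanishing
assumption on the kernel.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B05, 93B07,
35L05, 45K05, 74D05.

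\medskip

\noindent{\bf Key Words}. Memory-type null controllability, moving
control, escaping rays, rank of a kernel, loss of derivatives.

\section{Introduction}

We study the controlled equation
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\displaystyle y_{tt}-\Delta y+\int_0^tM(t,\tau)(-\Delta)^\theta y(\tau)\,d\tau
=\chi_Ou&\mbox{in }(0,T)\times\Omega,\\[2mm]
y=0&\mbox{on }(0,T)\times\partial\Omega,\\[1mm]
y(0)=y_0,\quad y_t(0)=y_1&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Throughout, $\Omega\subset\R^d$ is a bounded connected open set whose
boundary is smooth and has no contact of infinite order with a line. The
kernel $M$ is real valued and analytic near $\{0\le\tau\le t\le T\}$. The
exponent $\theta$ is $0$ (a lower order memory) or $1$ (a viscoelastic
memory). The control set $O$ is a relatively open subset of
$(0,T)\times\ol\Omega$, and $u\in L^2(O)$.

Let $A$ be the operator $-\Delta$ with Dirichlet conditions, and put
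$\Lambda=A^{1/2}$. We write $H_s$ for the associated Sobolev scale, with
norm $|f|_s=|\Lambda^sf|_{L^2(\Omega)}$, and set $X_s=H_s\times H_{s-1}$.
Thus $X_1=H_0^1(\Omega)\times L^2(\Omega)$.

L\"u, Zhang and Zuazua \cite{LZZ} considered the \emph{memory-type null
controllability} of \eqref{sys}, a notion from \cite{CZZ}: the
displacement, the velocity and the memory term must all vanish at time
$T$. They introduced the Moving Geometric Control Condition (MGCC), which
requires $O$ to meet every ray of geometric optics and every vertical line
$\R\times\{x\}$. Their main theorem states that the MGCC is sufficient for
data in $X_2$, when $\theta=0$ and $M$ is a $C^3$ kernel with
$M(t,0)M(T,t)\ne0$.

In that work the vertical lines are an additional obstruction. We ask
whether they can also help: \emph{can a control that meets the vertical
lines afford to miss rays?} Without memory, one ray that avoids $\ol O$
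rules out null controllability in every $X_s$, as Gaussian beams show
\cite{Ralston}. Since a smooth memory does not change the propagation of
singularities along rays, one would expect the same for \eqref{sys}. This
turns out to be false. Under the nondegeneracy assumption (H) of
Section~\ref{s2}, which holds for all analytic convolution kernels, we
prove the following.

\begin{enumerate}
\item[i)] If $M$ has rank at least three (for instance, if it is a sum of
three distinct exponentials) and $O$ visits every point of $\ol\Omega$,
then \eqref{sys} is memory-type null controllable in $X_{6-2\theta}$.
There is no condition on the rays and no lower bound on $T$.
\item[ii)] In general, rays have to be counted in pairs that arrive at
the same point at time $T$ from opposite directions. The largest number of
escaping rays in a pair determines the least rank and the least regularity
that allow controllability. These thresholds are exact whenever $O$ visits
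every point and this number is the same for $O$ and $\ol O$.
\end{enumerate}
Theorem~\ref{main} also covers the classical target $y(T)=y_t(T)=0$. For
that target the effect already occurs with a fixed actuator that is
switched off before time $T$ (Example~\ref{ex3}).

As far as we know, earlier controllability theorems for \eqref{sys} in
Sobolev spaces concern regions from which the equation without memory is
already controllable. For fixed supports, see \cite{Pandolfi} and its
references. For moving supports and $M=0$, the ray condition was shown to
be sufficient in \cite{LLTT}, extending \cite{BLR}. Biccari and Micu
\cite{BM} treated $\theta=1$ with a constant kernel on the circle, for a
support that moves at a constant speed different from $0$ and $\pm1$ and
meets all characteristics.

The work closest to ours in its mechanism is that of Wang, Zhang and
Zuazua \cite{WZZ1,WZZ2} on the heat equation with an analytic convolution
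kernel. They isolate a nonpropagating component with leading term
$-M(t)A^{-2}$, and use it to observe the $H_{-4}$ norm from moving sets.
We borrow the idea of observing such a component. The point here is that
it determines the \emph{travelling} waves, including those that never
reach $O$. Stationary singularities of viscoelastic waves are classical
\cite{HR}. An expansion into travelling and stationary amplitudes, like
the one in Lemma~\ref{wkb}, is used for inverse problems by Covi, de Hoop
and Salo \cite{CHS}, who exploit the travelling part.

Here is an informal explanation, for $\theta=0$. At high spatial
frequencies, a smooth pulse $u=\psi(t)g(x)$ emits almost no wave and
produces the displacement $\psi(t)A^{-1}g$. The memory records it, and
after the pulse there remains the displacement
\[
y(t)\approx-\Big(\int M(t,\tau)\psi(\tau)\,d\tau\Big)A^{-2}g .
\]
If the kernel is rich enough, the choice of $\psi$ prescribes several time
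derivatives of this function at $t=T$. They can then cancel those of a
wave that is passing by at that instant.

The following standard result is justified in the Appendix.

\begin{proposition}\label{wp}
For $(y_0,y_1)\in X_1$ and $u\in L^2(O)$, the system \eqref{sys} has a
unique solution $y\in C([0,T];H_1)\cap C^1([0,T];H_0)$.
\end{proposition}

To treat the different targets together, put
\[
M_j(\tau)=\partial_t^jM(T,\tau),\qquad \tau\in[0,T],\quad j\ge0 .
\]

\begin{definition}
Let $n\ge0$ be an integer and $s\ge1$. The system \eqref{sys} is
\emph{null controllable of order $n$ in $X_s$} if for every
$(y_0,y_1)\in X_s$ there is $u\in L^2(O)$ such that
\begin{equation}\label{target}
y(T)=y_t(T)=0,\qquad\int_0^TM_j(\tau)y(\tau)\,d\tau=0\quad(0\le j<n).
\end{equation}
\end{definition}

Order $0$ is classical null controllability, and order $1$ is memory-type
null controllability.

Section~\ref{s2} introduces the rank of a kernel, and Section~\ref{s3}
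contains the main result with some examples. In Section~\ref{s4} we
decompose the adjoint states. The main result is proved in
Section~\ref{s5}, and Section~\ref{s6} lists some remaining questions.

\section{The rank of a memory kernel}\label{s2}

The \emph{rank} of $M$ is
\[
r=\dim\operatorname{span}\{M_j\;|\;j\ge0\}\in\{0,1,2,\dots,\infty\}.
\]
Our assumption on the kernel is:
\begin{enumerate}
\item[(H)] The functions $M_j$, $0\le j<r$, are linearly independent.
\end{enumerate}
Under (H), the conditions in \eqref{target} with $j\ge r$ follow from the
others. It is therefore enough to consider $n\le r$.

\begin{example}
Let $M(t,\tau)=K(t-\tau)$, so that $M_j(\tau)=K^{(j)}(T-\tau)$. If one
derivative of $K$ is a linear combination of the preceding ones, then so
are all higher derivatives. Hence (H) holds for every $T$. The rank is the
least order of a homogeneous linear differential equation with constant
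coefficients satisfied by $K$. A sum of $N$ distinct exponentials has rank
$N$, and $K(t)=(1+t)^{-\alpha}$, $\alpha>0$, has infinite rank.
\end{example}

\begin{example}
For the kernel $M(t,\tau)=(1+\tau)^t$ of \cite[Example 2.1]{LZZ}, we have
$M_j(\tau)=(1+\tau)^T\log^j(1+\tau)$. Thus (H) holds and $r=\infty$.
\end{example}

We shall use the Volterra operator
\[
(\cM p)(t)=\int_t^TM(\tau,t)p(\tau)\,d\tau
\]
and the functions
\begin{equation}\label{Nj}
N_j=(I+\theta\cM)^{-1}M_j .
\end{equation}
For $\theta=0$ we have $N_j=M_j$. In both cases the $N_j$ are analytic on
$[0,T]$ (Lemma~\ref{ode}). So under (H), \emph{the $N_j$, $0\le j<r$, are
linearly independent on every open subinterval of $[0,T]$}.

\section{Escaping rays and the main result}\label{s3}

We begin with the dual formulation. Functions may be complex valued; for
real data, the real part of a control is again a control. For $k>0$, set
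\[
L_kp=p''+k^2p+k^{2\theta}\cM p,\qquad
\cP_k=\big\{p\in C^2[0,T]\;\big|\;
L_kp\in\operatorname{span}\{M_j\,|\,j<n\}\big\}.
\]
If (H) holds and $n\le r$, then $\dim\cP_k=n+2$. Let $(\varphi_i)$ be a
real orthonormal basis of $L^2(\Omega)$ with
$\Lambda\varphi_i=k_i\varphi_i$. An \emph{adjoint state} is a finite sum
$p=\sum p_i(t)\varphi_i(x)$ with $p_i\in\cP_{k_i}$.

\begin{proposition}\label{dual}
The system \eqref{sys} is null controllable of order $n$ in $X_s$ if and
only if there is $C>0$ such that all adjoint states satisfy
\begin{equation}\label{obs}
|p(0)|_{1-s}+|p_t(0)|_{-s}\le C|p|_{L^2(O)} .
\end{equation}
\end{proposition}

The proof is in the Appendix.

A \emph{ray} is the projection $\gamma:\R\to\ol\Omega$, parametrized by
time, of a generalized bicharacteristic of $\partial_t^2-\Delta$. Under
our assumption on $\partial\Omega$, these bicharacteristics form a
continuous flow on the compressed characteristic set (see \cite{MS},
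\cite[Section 24.3]{Hormander} and \cite[Section 1.3]{LLTT}). Hence the set
$\Gamma$ of rays is compact for locally uniform convergence, and the rays
with $\gamma(T)\in\Omega$ are dense in $\Gamma$. The ray \emph{opposite}
to $\gamma$ is
\[
\gamma^*(t)=\gamma(2T-t).
\]
We say that $\gamma$ \emph{misses} a set $F\subset\R\times\ol\Omega$ if
$(t,\gamma(t))\notin F$ for all $t$. We denote by $\pi(F)$ the projection
of $F$ on $\ol\Omega$, that is, the set of points visited by $F$.

\begin{definition}
The \emph{escape number} $m(F)$ is $0$ if no ray misses $F$. It is $2$ if
there is a ray $\gamma$ such that both $\gamma$ and $\gamma^*$ miss $F$
(possibly with $\gamma=\gamma^*$). It is $1$ otherwise.
\end{definition}

In this notation, we read the MGCC as $m(O)=0$ and $\pi(O)=\ol\Omega$.
Given $n$ and $s$, consider the following two conditions on $F$.
\begin{enumerate}
\item[(V)] If $n\ge1$: $\pi(F)=\ol\Omega$. If $n=0$: $\gamma(T)\in\pi(F)$
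for every ray $\gamma$ that misses $F$.
\item[(R)] Either $m(F)=0$, or
\[
r\ge n+m(F)\qquad\mbox{and}\qquad s\ge n+m(F)+3-2\theta .
\]
\end{enumerate}

\begin{theorem}\label{main}
Let $\Omega$, $M$, $\theta$ and $O$ be as in Section 1. Assume {\rm(H)},
and let $0\le n\le r$ and $s\ge1$.
\begin{enumerate}
\item[\rm i)] If $O$ satisfies {\rm(V)} and {\rm(R)}, then \eqref{sys} is
null controllable of order $n$ in $X_s$.
\item[\rm ii)] If \eqref{sys} is null controllable of order $n$ in $X_s$,
then $\ol O$ satisfies {\rm(R)}. If moreover $n=0$ or $N_0(0)\ne0$, then
$\ol O$ satisfies {\rm(V)}.
\end{enumerate}
\end{theorem}

For $\theta=0$, the condition $N_0(0)\ne0$ is $M(T,0)\ne0$, which is among
the assumptions of \cite{LZZ}. Taking $n=1$ gives the answer to our
question.

\begin{corollary}
Assume {\rm(H)} and $\pi(O)=\ol\Omega$. If $r\ge3$, then \eqref{sys} is
memory-type null controllable in $X_{6-2\theta}$. If $\theta=0$ and
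$m(O)=m(\ol O)=m$, the exponents $s\ge1$ for which \eqref{sys} is
memory-type null controllable in $X_s$ are exactly the following:
\[
\begin{array}{c|ccc}
 &m=0&m=1&m=2\\ \hline
r=1&s\ge1&\mbox{none}&\mbox{none}\\
r=2&s\ge1&s\ge5&\mbox{none}\\
r\ge3&s\ge1&s\ge5&s\ge6
\end{array}
\]
For $\theta=1$ the same table holds with $5$ and $6$ replaced by $3$
and $4$.
\end{corollary}

\begin{remark}
In the space $X_2$ used in \cite{LZZ}, memory-type null controllability
does force every ray to meet $\ol O$. The new effect needs both smoother
data and a kernel of rank greater than one. The first column says that,
for our kernels, the MGCC gives controllability in the energy space, for
both values of $\theta$.
\end{remark}

\begin{example}
Let $x_0\in\Omega$ and $0<T<\operatorname{dist}(x_0,\partial\Omega)$. Let
the control act in two pulses:
\[
O=\big(\tfrac T8,\tfrac T4\big)\times\big\{|x-x_0|<\tfrac{2T}3\big\}
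\ \cup\
\big(\tfrac{3T}4,\tfrac{7T}8\big)\times
\big\{x\in\ol\Omega\;\big|\;|x-x_0|>\tfrac T3\big\}.
\]
Then $\pi(O)=\ol\Omega$. A ray with $\gamma(T)=x_0$ satisfies
$|\gamma(t)-x_0|=T-t$ on $[0,T]$, so it misses $\ol O$. Thus
$m(O)=m(\ol O)=2$. Without memory, null controllability fails in every
$X_s$. With $\theta=0$ and $M(t,\tau)=\varepsilon\sum_{j=1}^3e^{-j(t-\tau)}$,
for any $\varepsilon\ne0$, memory-type null controllability holds in $X_s$
if and only if $s\ge6$.
\end{example}

\begin{example}
Let $\Omega=(0,1)$, $T\le1/4$ and
\[
O=\big(\tfrac T8,\tfrac T4\big)\times\big[0,\tfrac12+\tfrac T8\big)
\ \cup\
\big(\tfrac{3T}4,\tfrac{7T}8\big)\times\big(\tfrac12-\tfrac T8,1\big].
\]
The ray equal to $(1+T)/2-t$ on $[0,T]$ misses $\ol O$. Any ray that
misses $O$ crosses $x=1/2$ from right to left, and is not reflected during
$[0,T]$. Its opposite therefore meets $O$. Hence $m(O)=m(\ol O)=1$.
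\end{example}

\begin{example}\label{ex3}
Let $\Omega=(0,1)$, $T=1/2$, $n=0$ and
$O=(0,T_0)\times\big([0,\frac13)\cup(\frac23,1]\big)$, with $0<T_0<1/6$.
A ray that misses $O$ starts in $[\frac13,\frac23]$, and at time $T$ it is
within $1/6$ of the boundary. So (V) holds. The ray equal to
$1-|t-\frac12|$ on $[0,1]$ is its own opposite and misses $\ol O$. Under
(H), classical null controllability in $X_s$ therefore holds if and only
if $r\ge2$ and $s\ge5-2\theta$, however small $T_0$ is.
\end{example}

\section{Reduction of the adjoint states to travelling and stationary
parts}\label{s4}

From now on we assume (H) and $n\le r$. By a \emph{symbol} we mean a
function $b(t,k)$, smooth in $t$ on a compact interval, that has an
asymptotic expansion $b\sim\sum_{l\ge0}b_l(t)k^{-l}$ in $C^\infty$ as
$k\to\infty$. We call $b_0$ its leading term. The operator $b(t,\Lambda)$
is defined by the spectral theorem. Put
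\[
\rho(t)=\exp\Big(\frac\theta2\int_t^TM(\tau,\tau)\,d\tau\Big).
\]

\begin{lemma}\label{wkb}
There are symbols
\[
a^\pm(t,k)=\rho(t)+O(k^{-1}),\quad S_j(t,k)=N_j(t)+O(k^{-2}),\quad
c_j^\pm(k)=(\pm i)^{j+1}+O(k^{-1}),
\]
where $0\le j<r$, and for each eigenvalue $k$ of $\Lambda$ a basis
$P_+,P_-,P_0,\dots,P_{n-1}$ of $\cP_k$, such that
\begin{align}
P_j&=S_j+O(k^{-\infty})\qquad(0\le j<n),\label{Pj}\\
P_\pm&=e^{\pm ik(t-T)}a^\pm
+\sum_{n\le j<r}k^{2\theta-3-j}\,c_j^\pm S_j+O(k^{-\infty})\label{Ppm}
\end{align}
in $C^1[0,T]$. When $r=\infty$, the sum in \eqref{Ppm} is an asymptotic
sum.
\end{lemma}

We call the sum in \eqref{Ppm} the \emph{stationary part} of $P_\pm$.

\begin{proof}
We first work with formal series. Write $L_k=k^2B^{-1}+D$, where
$B=(I+\theta\cM)^{-1}$ and $D=\partial_t^2+(1-\theta)\cM$ act on
$C^\infty[0,T]$. The series
\[
S_j=\sum_{l\ge0}(-k^{-2}BD)^lBM_j
\]
satisfies $L_kS_j=k^2M_j$ and $S_j=N_j+O(k^{-2})$.

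Next let $z=\pm ik$ and $a=\sum_{l\ge0}z^{-l}a_l(t)$. Repeated integration
by parts gives
\[
\cM\big(e^{z(\cdot-T)}a\big)(t)\sim\sum_{q\ge0}(-1)^qz^{-q-1}
\Big[e^{z(\tau-T)}\partial_\tau^q\big(M(\tau,t)a(\tau)\big)
\Big]_{\tau=t}^{\tau=T}.
\]
Hence $L_k(e^{z(t-T)}a)\sim e^{z(t-T)}E+k^{2\theta}G$, where
\begin{align*}
E&=2za'+a''-(-z^2)^\theta\sum_{q\ge0}(-1)^qz^{-q-1}
\partial_\tau^q\big(M(\tau,t)a(\tau)\big)\big|_{\tau=t},\\
G&=\sum_{j\ge0}M_j(t)\sum_{q\ge j}(-1)^qz^{-q-1}\binom qj a^{(q-j)}(T).
\end{align*}
The coefficient of $z^{1-l}$ in $E$ is $2a_l'+\theta M(t,t)a_l$, plus an
expression in $a_0,\dots,a_{l-1}$. So we can solve $E=0$ recursively, with
$a_0=\rho$ and $a_l(T)=0$ for $l\ge1$. This defines $a^\pm$.

Since $a(T)=1$, the coefficient of $M_j$ in $G$ is
\[
(-1)^jz^{-j-1}+O(k^{-j-2})=-k^{-j-1}\big((\pm i)^{j+1}+O(k^{-1})\big).
\]
If $r<\infty$, we use (H) to express the $M_j$ with $j\ge r$ in terms of
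those with $j<r$. This changes the coefficients of the latter by
$O(k^{-r-1})$ only. In all cases we obtain
\[
G=-\sum_{j<r}k^{-j-1}c_j^\pm(k)M_j,\qquad
c_j^\pm=(\pm i)^{j+1}+O(k^{-1}).
\]
As $L_kS_j=k^2M_j$, adding the sum in \eqref{Ppm} cancels the terms of
$k^{2\theta}G$ with $j\ge n$.

Now realize all the series as symbols, by Borel's lemma. Then $L_k$ maps
the explicit terms on the right of \eqref{Pj} and \eqref{Ppm} into
$\operatorname{span}\{M_j\,|\,j<n\}$, up to errors that are uniformly
$O(k^{-\infty})$. We remove these errors by solving the equation with zero
data at $t=T$. By Lemma~\ref{ode}, the corrections are $O(k^{-\infty})$ in
$C^1[0,T]$.

We have found $n+2$ elements of $\cP_k$, with
$P_\pm=\rho e^{\pm ik(t-T)}+O(k^{-1})$ and $P_j=N_j+O(k^{-2})$. By the
Riemann--Lebesgue lemma, their Gram matrix in $L^2(0,T)$ has a positive
definite limit. So they form a basis for large $k$. For the finitely many
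remaining eigenvalues we choose any basis.
\end{proof}

We shall use the following known facts on Dirichlet waves without memory.
Open sets and the spaces $L^2_\loc$ are always understood relative to
$\ol\Omega$ or $\R\times\ol\Omega$.

\begin{enumerate}
\item[(F1)] \emph{Finite speed of propagation.} If $\omega'$ contains all
points of $\ol\Omega$ within distance $|t|$ of $\omega$, then
$|\cos(t\Lambda)g|_{L^2(\omega)}\le|g|_{L^2(\omega')}$.
\item[(F2)] \emph{Propagation of singularities} \cite{MS}. The wave front
set up to the boundary of a Dirichlet wave is a union of generalized
bicharacteristics.
\item[(F3)] \emph{Propagation of defect measures} (\cite{Lebeau,BL}; see
also \cite[Section 2.1]{LLTT}). Let $v^\nu=\partial_tw^\nu$, where the
$w^\nu$ are Dirichlet waves whose data tend weakly to zero in $X_1$. A
subsequence has a microlocal defect measure $\mu$, and the support of
$\mu$ is a union of generalized bicharacteristics. Over an open set
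$U\subset\R\times\ol\Omega$, one has $\mu=0$ if and only if $v^\nu\to0$ in
$L^2_\loc(U)$. Two such sequences whose sum or difference tends to zero in
$L^2_\loc(U)$ have the same measure over $U$.
\end{enumerate}
In particular, (F3) applies to $v^\nu=e^{i(t-T)\Lambda}f^\nu$ when
$f^\nu\rightharpoonup0$ in $L^2(\Omega)$.

The next lemma separates the two travelling waves. Its proof uses
convolution in time only, so the boundary causes no difficulty.

\begin{lemma}\label{filter}
Let $b^\pm$ be symbols on a compact interval $I$, with nowhere vanishing
leading terms. Let $U\subset\operatorname{int}I\times\ol\Omega$ be open,
and let $l\ge0$ be an integer. Let $f_\pm^\nu$ be finite sums of
eigenfunctions with $|f^\nu_\pm|_{-1}\to0$. If
\[
W^\nu=\sum_\pm e^{\pm i(t-T)\Lambda}b^\pm(t,\Lambda)\Lambda^lf_\pm^\nu
\to0\quad\mbox{in }L^2_\loc(U),
\]
then $e^{\pm i(t-T)\Lambda}f^\nu_\pm\to0$ in $L^2_\loc(U)$ for each sign.
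\end{lemma}

\begin{proof}
Take intervals $J'\Subset J$ and an open set $\omega$ with
$J\times\omega\Subset U$. Let $\beta\in C^\infty(\R)$ vanish for
$\eta\le1/2$ and equal $\eta^{-l}$ for $\eta\ge1$. Away from the origin,
its inverse Fourier transform is smooth and rapidly decreasing with all
its derivatives. Cutting it off near the origin, we get a distribution
$\kappa$ such that $J'-\operatorname{supp}\kappa\Subset J$ and
$\hat\kappa-\beta$ is a Schwartz function. Since $\hat\kappa$ is bounded,
\[
|\kappa*W^\nu|_{L^2(J'\times\omega)}\le C|W^\nu|_{L^2(J\times\omega)}\to0 .
\]
For $b\in C_c^\infty(\R)$ we have
$\kappa*(e^{\pm ikt}b)=e^{\pm ikt}\hat\kappa(D_t\pm k)b$, where
$D_t=-i\partial_t$. The rapid decay of $\hat b$ gives
\[
\hat\kappa(D_t+k)b=k^{-l}b+O(k^{-l-1}),\qquad
\hat\kappa(D_t-k)b=O(k^{-\infty}),
\]
uniformly in $t$ and for $b$ in bounded subsets of $C_c^\infty(\R)$. Apply
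this to $b^\pm(\cdot,k)$, multiplied by a cutoff equal to $1$ on $J$. For
$t\in J'$ we obtain
\[
\big|\kappa*W^\nu(t)-b_0^+(t)e^{i(t-T)\Lambda}f_+^\nu\big|_0
\le C\big(|f_+^\nu|_{-1}+|f_-^\nu|_{-1}\big).
\]
This proves the assertion for the plus sign. For the minus sign, use
$\ol\kappa$.
\end{proof}

The necessity part rests on the following wave packets.

\begin{lemma}\label{packet}
Let $\gamma$ be a ray with $\gamma(T)\in\Omega$. There are a sequence
$h\to0$ and functions $f_h$, with $|f_h|_0=1$ and with spectrum in
$\{1/2\le hk\le2\}$, such that for every symbol $b$ on $[0,T]$ the
following are $O(h^\infty)$ in $L^2(O)$:
\begin{enumerate}
\item[\rm a)] $b(t,\Lambda)e^{i(t-T)\Lambda}f_h$, if $\gamma$ misses $\ol O$;
\item[\rm b)] $b(t,\Lambda)e^{-i(t-T)\Lambda}f_h$, if $\gamma^*$ misses
$\ol O$;
\item[\rm c)] $b(t,\Lambda)f_h$, if $\gamma(T)\notin\pi(\ol O)$.
\end{enumerate}
\end{lemma}

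\begin{proof}
By \cite[Theorem 8.3.8]{Hormander}, there is a $C^2$ function on
$\R^{1+d}$, with smooth d'Alembertian, whose wave front set is generated
by one null bicharacteristic over the line tangent to the graph of
$\gamma$ at time $T$. Cut off its Cauchy data at time $T$ near
$\gamma(T)$, and let $w$ be the Dirichlet wave with these data. Then $w$
is not smooth. By (F2), it is smooth up to the boundary outside the graph
of $\gamma$.

Write $w=e^{i(t-T)\Lambda}f+e^{-i(t-T)\Lambda}\tilde f$. Replacing $w$ by
$\ol w$ if necessary, we may assume that $f\notin\bigcap_sH_s$. Take
$\chi\in C_c^\infty(1/2,2)$ equal to $1$ on $[2/3,3/2]$. There is an $N$
such that $|\chi(h\Lambda)f|_0\ge h^N$ along a sequence $h\to0$. Let $f_h$
be $\chi(h\Lambda)f$ divided by its norm.

For an integer $l\ge0$, put $\chi_l(\eta)=\eta^{-l}\chi(\eta)$. Then
\[
\Lambda^{-l}e^{i(t-T)\Lambda}\chi(h\Lambda)f=h^l\chi_l(hD_t)w .
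\]
We claim that this is uniformly $O(h^\infty)$ on any compact set
$F\subset\R\times\ol\Omega$ missed by $\gamma$. Split the convolution
kernel of $\chi_l(hD_t)$ by a fixed cutoff, with small support and equal
to $1$ near $t=0$. The outer part is $O(h^\infty)$ in the Schwartz class,
so its convolution with $w$ is $O(h^\infty)$ in every $H_s$. On $F$, the
inner part sees only points where $w$ is smooth. All moments of the kernel
vanish, so Taylor's formula gives $O(h^\infty)$ for this part too.

The claim persists after normalization. Expand $b$ to an arbitrary finite
order, and take for $F$ the set $\ol O$, its reflection in $t=T$, or
$\{T\}\times\pi(\ol O)$. This gives a), b) and c), respectively.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s5}

In the first two subsections, $O$ satisfies (V) and (R). Put $m=m(O)$ and
\[
\ell=0\quad\mbox{if }m=0,\qquad \ell=n+m+2-2\theta\quad\mbox{if }m\ge1 .
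\]
Then $r\ge n+m$ and $s\ge\ell+1$.

Let $\cH=L^2(\Omega)^{n+2}$, and let $\cH_f$ be the subspace of vectors
whose components are finite sums of eigenfunctions. The norms $|\cdot|_0$
and $|\cdot|_{-1}$ are extended to vectors. For
$\xi=(f_+,f_-,g_0,\dots,g_{n-1})\in\cH_f$, set
\[
p_\xi(t)=\sum_\pm P_\pm(t,\Lambda)\Lambda^\ell f_\pm
+\sum_{j<n}P_j(t,\Lambda)g_j .
\]
By Lemma~\ref{wkb}, the map $\xi\mapsto p_\xi$ is a bijection from $\cH_f$
onto the adjoint states, and
\begin{equation}\label{upper}
\sup_{0\le t\le T}\big(|p_\xi(t)|_{-\ell}
+|\partial_tp_\xi(t)|_{-\ell-1}\big)\le C|\xi|_0 .
\end{equation}
In view of Proposition~\ref{dual}, assertion i) follows once we prove
\begin{equation}\label{strong}
|\xi|_0\le C|p_\xi|_{L^2(O)},\qquad\xi\in\cH_f .
\end{equation}

\subsection{Observability up to a compact term}\label{s51}

We first show that
\begin{equation}\label{weak}
|\xi|_0\le C\big(|p_\xi|_{L^2(O)}+|\xi|_{-1}\big),\qquad\xi\in\cH_f .
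\end{equation}
Suppose not. Then there is a sequence in $\cH_f$, whose index we omit,
with
\[
|\xi|_0=1,\qquad|\xi|_{-1}\to0,\qquad|p_\xi|_{L^2(O)}\to0 .
\]
In particular $\xi\rightharpoonup0$ in $\cH$. For $n\le j<n+m$, define
\begin{equation}\label{gj}
F_j=\sum_\pm c_j^\pm(\Lambda)f_\pm,\qquad g_j=\Lambda^{n+m-1-j}F_j .
\end{equation}
Lemma~\ref{wkb} yields
\begin{equation}\label{dec}
p_\xi=W+\sum_{j<n+m}N_j(t)g_j+Z,\qquad
W=\sum_\pm e^{\pm i(t-T)\Lambda}a^\pm(t,\Lambda)\Lambda^\ell f_\pm,
\end{equation}
with $\sup_t|Z(t)|_0\le C|\xi|_{-1}$. Indeed, if $m=0$ the stationary part
of $P_\pm$ is $O(k^{-1})$. If $m\ge1$, its $j$th term, multiplied by
$k^\ell$, has order $k^{n+m-1-j}$. This is $O(k^{-1})$ for $j\ge n+m$, and
$O(k)$ for the other $j$. Finally, $S_j-N_j=O(k^{-2})$.

\medskip

\emph{Step 1. The stationary part is observed at the visited points.}
Let $V=\pi(O)$. Each point of $V$ has a neighborhood $\omega$ such that
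$J\times\omega\subset O$ for some open interval $J$. Fix $j<n+m$. Since
$n+m\le r$, the functions $N_0,\dots,N_{n+m-1}$ are independent on $J$. So
there is $\psi\in C_c^\infty(J)$ with $\int\psi N_q\,dt=\delta_{jq}$ for
$q<n+m$. Integration by parts in $t$ gives
$|\int\psi W\,dt|_0\le C|\xi|_{-1}$. Testing \eqref{dec} against $\psi$,
we find that $g_j\to0$ in $L^2(\omega)$. Therefore
\begin{equation}\label{step1}
g_j\to0\ \mbox{ in }L^2_\loc(V)\quad(j<n+m),\qquad\mbox{and hence}\qquad
W\to0\ \mbox{ in }L^2_\loc(O).
\end{equation}

\emph{Step 2. Each travelling wave is observed on $O$.} Put
\[
v_+=e^{i(t-T)\Lambda}f_+,\qquad v_-=e^{i(t-T)\Lambda}f_-,
\]
with the same sign in both exponents, and let
$O^*=\{(2T-t,x)\;|\;(t,x)\in O\}$. Lemma~\ref{filter} and \eqref{step1}
give
\begin{equation}\label{step2}
v_+\to0\ \mbox{ in }L^2_\loc(O),\qquad v_-\to0\ \mbox{ in }L^2_\loc(O^*).
\end{equation}

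\emph{Step 3. The stationary part couples the two waves at time $T$.}
Consider the open neighborhood
\[
U=\big\{(t,x)\in\R\times\ol\Omega\;\big|\;
|t-T|<\min\big(1,\operatorname{dist}(x,\ol\Omega\setminus V)\big)\big\}
\]
of $\{T\}\times V$, where the distance to the empty set is $+\infty$. Let
$n\le j<n+m$. By \eqref{step1} and (F1),
\[
\cos((t-T)\Lambda)\Lambda^{n+m-1-j}F_j\to0\quad\mbox{in }L^2_\loc(U).
\]
Lemma~\ref{filter}, with $b^\pm=1/2$, shows that
$e^{i(t-T)\Lambda}F_j\to0$ in $L^2_\loc(U)$. By \eqref{gj} and
Lemma~\ref{wkb}, $F_j-i^{j+1}(f_++(-1)^{j+1}f_-)\to0$ in $L^2(\Omega)$.
Thus
\begin{equation}\label{step3}
v_++(-1)^{j+1}v_-\to0\quad\mbox{in }L^2_\loc(U),\qquad n\le j<n+m .
\end{equation}

\emph{Step 4. Propagation.} Pass to a subsequence for which $v_\pm$ have
defect measures $\mu_\pm$ as in (F3). Suppose that a generalized
bicharacteristic lies in the support of one of them, and let $\gamma$ be
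its ray. By \eqref{step2}, $\gamma$ misses $O$ if the bicharacteristic lies
in $\operatorname{supp}\mu_+$, and $\gamma^*$ misses $O$ if it lies in
$\operatorname{supp}\mu_-$.

If $m=0$, this is already impossible. Otherwise (V) gives
$\gamma(T)=\gamma^*(T)\in V$, so the bicharacteristic passes over $U$. If
$m=2$, both signs occur in \eqref{step3}. Then $\mu_+=\mu_-=0$ over $U$, a
contradiction. If $m=1$, \eqref{step3} gives $\mu_+=\mu_-$ over $U$. The
bicharacteristic then meets both supports, and so lies in both. Hence
$\gamma$ and $\gamma^*$ both miss $O$, which contradicts $m=1$.

Consequently $\mu_\pm=0$. Since $|v_\pm(t)|_0=|f_\pm|_0$, we get
$f_\pm\to0$ in $L^2(\Omega)$. If $n\ge1$, then $V=\ol\Omega$ is compact,
and \eqref{step1} gives $g_j\to0$ in $L^2(\Omega)$ for $j<n$. This
contradicts $|\xi|_0=1$ and proves \eqref{weak}.

\subsection{Proof of assertion i)}

We remove the last term of \eqref{weak} by the compactness-uniqueness
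method of \cite{BLR}. As in \cite{LZZ}, we use that the equation commutes
with $A$. We do so through the bounded operators $\cos(\tau\Lambda)$,
together with the device of a locally constant dimension (compare
\cite{Rosier}).

For $\delta\ge0$, let
\[
O_\delta=\big\{(t,x)\in O\;\big|\;
\operatorname{dist}\big((t,x),(\R\times\ol\Omega)\setminus O\big)
>\delta\big\}.
\]
These open sets increase to $O_0=O$ as $\delta\downarrow0$. Each of the
properties ``$\gamma$ meets $O_\delta$'', ``$\gamma^*$ meets $O_\delta$''
and ``$\gamma(T)\in\pi(O_\delta)$'' defines an open subset of $\Gamma$. By
the compactness of $\Gamma$ and $\ol\Omega$, there is $\delta_0>0$ such
that $O_\delta$ satisfies (V) and $m(O_\delta)=m$ for
$0\le\delta\le\delta_0$. For these $\delta$, the set $O_\delta$ is nonempty
and \eqref{weak} holds with $O_\delta$ in place of $O$.

Let $\mathcal E_\delta$ be the linear space of all limits in $\cH$ of
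sequences $\xi^\nu\in\cH_f$ with $|p_{\xi^\nu}|_{L^2(O_\delta)}\to0$. By
\eqref{weak}, we have $|\xi|_0\le C|\xi|_{-1}$ on $\mathcal E_\delta$ when
$\delta\le\delta_0$. So these spaces are finite dimensional. They increase
with $\delta$. Hence there are $0<\delta_1<\delta_2\le\delta_0$ with
$\mathcal E_{\delta_1}=\mathcal E_{\delta_2}=:\mathcal E$.

For $|\tau|\le\delta_2-\delta_1$ and $\xi\in\cH_f$, (F1) gives
\[
|p_{\cos(\tau\Lambda)\xi}|_{L^2(O_{\delta_2})}
=|\cos(\tau\Lambda)p_\xi|_{L^2(O_{\delta_2})}
\le|p_\xi|_{L^2(O_{\delta_1})}.
\]
Thus $\mathcal E$ is invariant under these commuting self-adjoint
operators $\cos(\tau\Lambda)$. If $\mathcal E\ne\{0\}$, they have a common
eigenvector $\xi\ne0$ in $\mathcal E$. The functions
$\tau\mapsto\cos(\tau k)$ differ near $0$ for different $k>0$. So all
components of $\xi$ lie in one eigenspace of $\Lambda$, and
$\xi\in\cH_f$.

Let $\xi^\nu\to\xi$ be as in the definition of $\mathcal E_{\delta_1}$. By
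\eqref{upper}, $p_{\xi^\nu}\to p_\xi$ as distributions in
$(0,T)\times\Omega$. Hence $p_\xi=0$ in $O_{\delta_1}$. But $p_\xi$ is
analytic in $(0,T)\times\Omega$, by Lemma~\ref{ode} and the analyticity of
eigenfunctions. So $p_\xi=0$ and $\xi=0$, a contradiction. It follows that
$\mathcal E_0\subset\mathcal E=\{0\}$.

If \eqref{strong} failed, there would be $\xi^\nu\in\cH_f$ with
$|\xi^\nu|_0=1$ and $|p_{\xi^\nu}|_{L^2(O)}\to0$. A subsequence is Cauchy
for $|\cdot|_{-1}$, and then in $\cH$ by \eqref{weak}. Its limit would be a
unit vector of $\mathcal E_0$. This proves \eqref{strong}, and with it
assertion~i).

\subsection{Proof of assertion ii)}

Assume \eqref{obs}. We test it on the adjoint states
$p=P(t,\Lambda)f_h$, where $P(\cdot,k)\in\cP_k$ and $f_h$ is given by
Lemma~\ref{packet}. If
\begin{equation}\label{nz}
\liminf_{k\to\infty}\big(|P(0,k)|^2+k^{-2}|\partial_tP(0,k)|^2\big)>0,
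\end{equation}
then \eqref{obs} and the spectral localization of $f_h$ imply that, for
small $h$,
\begin{equation}\label{low}
h^{s-1}\le C|P(t,\Lambda)f_h|_{L^2(O)} .
\end{equation}
Condition \eqref{nz} holds for $P=\alpha(k)P_++\beta(k)P_-$ whenever
$\alpha,\beta$ are symbols with leading terms $(\alpha_0,\beta_0)\ne(0,0)$.
Indeed, by \eqref{Ppm} the limit is
$2\rho(0)^2(|\alpha_0|^2+|\beta_0|^2)$. The conditions that we impose on
$\gamma$ below are open in $\Gamma$, since $\ol O$ is compact. By density,
we may therefore always take $\gamma(T)\in\Omega$.

\medskip

\emph{Necessity of {\rm(R)}.} Suppose that $m(\ol O)\ge1$. Take a ray
$\gamma$ that misses $\ol O$, and $P=P_+$. By Lemma~\ref{packet} a), the
travelling part contributes $O(h^\infty)$ to the right side of
\eqref{low}. If $r=n$, there is no stationary part and \eqref{low} fails.
So $r\ge n+1$. The stationary part is $O(k^{2\theta-3-n})$, and
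\eqref{low} gives $s\ge n+4-2\theta$. This is (R) when $m(\ol O)=1$.

If $m(\ol O)=2$, take $\gamma$ such that both $\gamma$ and $\gamma^*$ miss
$\ol O$. We already know that $r>n$, so we may set
\[
P=c_n^-P_+-c_n^+P_- .
\]
Both travelling parts contribute $O(h^\infty)$, by Lemma~\ref{packet} a)
and b). In the stationary part, the term $j=n$ cancels. If $r=n+1$,
nothing remains and \eqref{low} fails. So $r\ge n+2$. The remaining terms
are $O(k^{2\theta-4-n})$, and \eqref{low} gives $s\ge n+5-2\theta$. This
is (R).

\medskip

\emph{Necessity of {\rm(V)}.} Let $n=0$, and suppose that $\gamma$ misses
$\ol O$ and $\gamma(T)\notin\pi(\ol O)$. For $P=P_+$, the right side of
\eqref{low} is $O(h^\infty)$ by Lemma~\ref{packet} a) and c). This is
impossible.

Now let $n\ge1$ and $N_0(0)\ne0$, and suppose that
$\pi(\ol O)\ne\ol\Omega$. Take any ray with
$\gamma(T)\in\Omega\setminus\pi(\ol O)$, and $P=P_0$. Then \eqref{nz}
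holds by \eqref{Pj}, while the right side of \eqref{low} is $O(h^\infty)$
by Lemma~\ref{packet} c). This contradiction completes the proof of
Theorem~\ref{main}.\qed

\section{Further comments and open problems}\label{s6}

\begin{itemize}
\item An escaping wave is cancelled at time $T$, but it is not stopped.
Suppose that $M$ is analytic on $\{0\le\tau\le t<\infty\}$ and satisfies
(H). A solution that stays at rest after time $T$, with no further
control, satisfies \eqref{target} for every $n$. If a ray misses $\ol O$,
then (R) fails for $n=r$ when $r<\infty$, and for large $n$ when
$r=\infty$. So there is no $s$ for which all data in $X_s$ can be brought
to rest. Memory-type null controllability and controllability to rest
therefore have different geometric conditions.

\item By \eqref{upper}, the inequality \eqref{strong} also bounds
$p(T)$ and $p_t(T)$. Under the assumptions of Theorem~\ref{main} i), the
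duality argument then allows $(y(T),y_t(T))$ to be any element of $X_s$,
with the $n$ integrals in \eqref{target} still equal to zero.

\item We do not decide the borderline cases in which $\ol O$ satisfies
(V) and (R) but $O$ does not. Nor do we decide whether (V) is necessary
when $n\ge1$ and $N_0(0)=0$.

\item If (H) fails, some $M_j$ is a combination of the preceding ones
while a later one is not. The signs in \eqref{step3} suggest that the
answer then depends on the parities of the indices at which new
independent functions appear. We have not treated this case.

\item The proof of assertion ii) uses only the smoothness of $M$ and (H).
In assertion i), analyticity gives the independence of the $N_j$ on short
intervals and the uniqueness step. Kernels that depend on $x$ are not
covered, since the equation no longer commutes with $A$.
\end{itemize}

\section{Appendix: Auxiliary proofs}

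\subsection{The scalar equation and Proposition \ref{wp}}

\begin{lemma}\label{ode}
Let $k\ge\min_ik_i$ and $L_kp=g$. Put $E=|p'|^2+k^2|p|^2$. Then
\[
\sup_{[0,T]}E\le C\big(E(T)+|g|^2_{L^2(0,T)}\big),
\]
with $C$ independent of $k$. If $g$ is analytic on $[0,T]$, then so are
$p$ and $(I+\theta\cM)^{-1}g$.
\end{lemma}

\begin{proof}
We have
\[
E(t)=E(T)-2\operatorname{Re}\int_t^Tg\,\ol{p'}\,d\tau
+2k^{2\theta}\operatorname{Re}\int_t^T(\cM p)\,\ol{p'}\,d\tau .
\]
Integrate the last term by parts. Since $k^{2\theta}\le Ck^2$ and
\[
|\cM p(t)|\le C\int_t^T|p|,\qquad
|(\cM p)'(t)|\le C\Big(|p(t)|+\int_t^T|p|\Big),
\]
that term is at most $\frac12E(t)+C\int_t^TE$. Gronwall's inequality gives
the estimate.

Both $L_kp=g$ (integrated twice) and $(I+\theta\cM)p=g$ have the form
$p(t)=F(t)+\int_t^TK(\tau,t)p(\tau)\,d\tau$, where $F$ is analytic on
$[0,T]$ and $K$ is analytic near $\{0\le t\le\tau\le T\}$. Let $t$ range
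over a thin convex complex neighborhood of $[0,T]$, and integrate along
the segment from $t$ to $T$. The $j$th term of the Picard series is
holomorphic and bounded by $C^{j+1}|T-t|^j/j!$. Hence the sum is
holomorphic.
\end{proof}

The same energy estimate holds forward in time for the Fourier
coefficients of $y$. Summing over the eigenfunctions proves
Proposition~\ref{wp}.

\subsection{Proof of Proposition \ref{dual}}

Let $p=\sum p_i\varphi_i$ be an adjoint state, and write
$\sum_i(L_{k_i}p_i)\varphi_i=\sum_{j<n}M_j(t)q_j$. With
$(f,g)=\int_\Omega fg\,dx$, integration by parts and Fubini's theorem give
\[
\int_Oup\,dx\,dt=\big[(y_t,p)-(y,p_t)\big]_0^T
+\sum_{j<n}\Big(q_j,\int_0^TM_j(\tau)y(\tau)\,d\tau\Big).
\]
Here $p(T)$, $p_t(T)$ and the $q_j$ are arbitrary finite sums of
eigenfunctions. So \eqref{target} holds if and only if
\begin{equation}\label{mom}
\int_Oup\,dx\,dt=(y_0,p_t(0))-(y_1,p(0))
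\quad\mbox{for all adjoint states }p .
\end{equation}
If \eqref{obs} holds, the right side of \eqref{mom} is a bounded linear
functional of $p|_O\in L^2(O)$. The Hahn--Banach and Riesz theorems then
provide $u$.

Conversely, suppose that \eqref{mom} can be solved for each
$(y_0,y_1)\in X_s$. Then the functionals
$(y_0,y_1)\mapsto(y_0,p_t(0))-(y_1,p(0))$, with $|p|_{L^2(O)}\le1$, are
pointwise bounded on $X_s$. The uniform boundedness principle and
homogeneity give \eqref{obs}.\qed

\end{document}
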